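\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Convergence of Convex Bilevel Optimization with Latent Feasibility by Error Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
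This paper gives a short proof of the convergence theorem of Liu, Ma, Yuan, Zeng and Zhang for convex bilevel optimization with an inexactly solved lower level. The known proof rests on the Lipschitz continuity of polyhedral set-valued mappings, and hence on Hoffman's error bound. We replace that result by a formula: a small lower-level error vector, added to a relative interior point of the lower-level solution set, gives a point that is exactly feasible for the perturbed problem. Both assertions of the theorem follow by comparing objective values with this point. The only outside fact needed is that a convex set has a dense relative interior. As a complement, we give a short self-contained proof of the accompanying stability estimate.
\end{abstract}

\begin{IEEEkeywords}
Bilevel optimization, polyhedral function, relative interior, convergence, stability.
\end{IEEEkeywords}

\section{Introduction}
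Many models in learning and imaging have more than one minimizer, and a second objective is then used to choose among them. The result is a bilevel problem whose feasible set $\cX$ is known only implicitly. Liu, Ma, Yuan, Zeng and Zhang~\cite{tolf} treat such problems with a method called Task-Oriented Latent Feasibility (TOLF). It computes one lower-level minimizer, uses it to describe $\cX$ by explicit constraints, and minimizes the upper-level objective under those constraints.

In practice the lower-level minimizer is computed with an error, so the constraints are slightly wrong. The main result of~\cite{tolf}, Theorem~2 there, says that for a polyhedral regularizer the method still converges as the error vanishes. The difficulty is that the constraints have no Slater point. A small perturbation might therefore collapse the feasible set and remove every good competitor. In~\cite{tolf} this is ruled out by quoting the theorem that polyhedral convex set-valued mappings are Lipschitz continuous.

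In this work we write the competitor down. Let the computed point be $\bv+\be$, with $\bv\in\cX$ and $\be$ small, and fix $\bz$ in the relative interior of $\cX$. Then $\bz+\be$ satisfies the perturbed constraints. Indeed, an affine piece of the regularizer that is active at $\bz$ is constant on $\cX$, so it cannot distinguish $\bz+\be$ from $\bv+\be$. The other pieces play no role near $\bz$. The contributions are as follows.
\begin{itemize}
\item We prove both assertions of the convergence theorem from this observation. The proof uses no error bound, duality or set-valued analysis. It consists of Appendices~\ref{app:t1}--\ref{app:t2}.
\item The proof allows $\cX$ to be unbounded and the regularizer to be extended-valued. The upper-level objective need not be convex, and the bilevel problem is not assumed to have a solution.
\item Separately, we prove the stability theorem of~\cite{tolf}. This part follows the original outline and does use Hoffman's bound, which we prove in one paragraph.
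\end{itemize}

\section{Related Works}
Three lines of earlier work bear on the argument.

\textbf{Convex Bilevel Optimization.}
Most algorithms mix the two objectives during the iteration, by a vanishing penalty or by averaging~\cite{solodov,sabach}. The Newton-type method of~\cite{bai} is a recent example with the same lower-level structure as here. TOLF instead solves the two levels one after the other. Theorems~\ref{t1}--\ref{t3} below are the three theorems of~\cite{tolf}, with the same numbers. None of the auxiliary results of that paper is invoked.

\textbf{Structure of Solution Sets.}
The invariance of the linear part over the solution set is classical~\cite{luotseng}. We reproduce the standard midpoint proof, as found in~\cite[Proposition~1]{zhouso}. It is also well known that the relative interior points of a polyhedron have the fewest active constraints. Dupuis and Vaiter~\cite{dupuis} study such solutions for $\ell_1$ analysis regularization.

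\textbf{Perturbation of Linear Systems.}
Hoffman~\cite{hoffman} bounded the distance to a polyhedron by the residual of its inequalities; see~\cite{pena} for the sharp constants. The resulting Lipschitz continuity of polyhedral convex mappings~\cite{walkup}, \cite[Theorem~3C.3]{dr} is the tool quoted in~\cite{tolf}. Passing from nearby feasible points to the convergence of minimizers is the usual argument of the maximum theorem~\cite{berge}, and we use it too. Closest in spirit to our approach are Dantzig, Folkman and Shapiro~\cite{dfs} and Bank et al.~\cite{bank}, who separate the inequalities that are tight on the whole feasible set from the rest. We borrow that separation. What we add is that the error vector of TOLF already satisfies the perturbed tight constraints, so no auxiliary system has to be solved or estimated. We know of no earlier proof of the theorem along these lines, although an inequality as elementary as Lemma~\ref{l1} may have been noticed in other settings.

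\section{Bilevel Optimization with Latent Feasibility}
Norms are Euclidean, $d$ is the distance to a set, and $\ri$ is the relative interior. We use the fact that the relative interior of a nonempty convex subset of $\R^n$ is dense in that set~\cite[Theorems~6.2 and~6.3]{rock}.

\subsection{The Two Levels}
Let $\cA:\R^n\to\R^m$ be linear, and let $h$ and $\varphi$ be proper convex functions with values in $(-\infty,\infty]$. The lower level defines the convex set
\begin{equation}\label{lower}
\cX:=\arg\min_{\bx}\Psi(\bx),\qquad \Psi(\bx):=h(\cA\bx)+\varphi(\bx).
\end{equation}
For $F:\R^n\to(-\infty,\infty]$, the bilevel problem is
\begin{equation}\label{bilevel}
\min_{\bx}F(\bx)\quad\text{s.t.}\quad \bx\in\cX,
\end{equation}
and $\cS$ denotes its solution set. The following is assumed throughout.

\begin{assumption}\label{a1}
The function $\Psi$ attains a finite minimum, and $h$ is strictly convex on $\dom h$.
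\end{assumption}

In~\cite{tolf}, $h$ is differentiable and locally strongly convex on its domain. Such a function is affine on no nondegenerate segment of the domain, so it is strictly convex.

\subsection{Explicit Description of the Feasible Set}
For $\bu\in\dom\varphi$ put
\begin{equation}\label{Cu}
\cC(\bu):=\{\bx\mid \cA\bx=\cA\bu,\ \varphi(\bx)\le\varphi(\bu)\}.
\end{equation}

\begin{thm}[Re-characterization]\label{t1}
Both $\cA$ and $\varphi$ are constant on $\cX$, and $\cX=\cC(\bv)$ for every $\bv\in\cX$.
\end{thm}

Write $\bar\by$ for the value of $\cA$ on $\cX$. Adding a constant to $\varphi$ changes neither $\cX$ nor $\cC(\bu)$, so we take $\varphi=0$ on $\cX$. Then
\begin{equation}\label{X}
\cX=\{\bx\mid \cA\bx=\bar\by,\ \varphi(\bx)\le0\}.
\end{equation}

\section{Theoretical Investigations}
Suppose that the lower-level solver returns $\bu\in\dom\varphi$ with $d(\bu,\cX)\le\delta$; this point is written $\bar\bx_\delta$ in~\cite{tolf}. TOLF then minimizes $F$ over $\cC(\bu)$. There are two results about the minimizers.
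\begin{itemize}
\item Convergence (Theorem~\ref{t2}): their accumulation points as $\delta\to0$ solve Eq.~\eqref{bilevel}.
\item Stability (Theorem~\ref{t3}): under quadratic growth, their distance to $\cS$ is $O(\delta+\delta^{1/2})$.
\end{itemize}
Both concern a convex polyhedral $\varphi$. This means that
\begin{equation}\label{poly}
\varphi(\bx)=\begin{cases}
\max_{i\in I}\ell_i(\bx)&\text{if }\ell_j(\bx)\le0\text{ for all }j\in J,\\
+\infty&\text{otherwise},
\end{cases}
\end{equation}
where the $\ell_i$ are affine and $I\neq\varnothing$ and $J$ are disjoint finite sets. In this case $\varphi$ is lower semicontinuous, $\cX$ is closed, and $\ell_i\le0$ on $\cX$ for every $i\in I\cup J$. Let $K>0$ be a common Lipschitz constant of the $\ell_i$. It is also a Lipschitz constant of $\varphi$ on $\dom\varphi$.

\subsection{Convergence Analysis}
The key fact is that a small error costs least when it is made at a relative interior point.

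\begin{lemma}[Error translation]\label{l1}
Let $\varphi$ be convex polyhedral and let $\bz\in\ri\cX$. There is $\varepsilon>0$ such that
\begin{equation}\label{key}
\varphi(\bz+\be)\le\varphi(\bv+\be)\quad\text{for all }\bv\in\cX,\ \|\be\|\le\varepsilon.
\end{equation}
For such $\bv$ and $\be$ with $\bv+\be\in\dom\varphi$, we therefore have $\bz+\be\in\cC(\bv+\be)$.
\end{lemma}

The radius $\varepsilon$ does not depend on $\bv$. The computed lower-level points may thus approach the relative boundary of $\cX$ or run off to infinity. The main theorem follows directly.

\begin{thm}[Convergence]\label{t2}
Let $\varphi$ be convex polyhedral, and let $F:\R^n\to(-\infty,\infty]$ be continuous and finite somewhere on $\cX$. Let $\bu^k\in\dom\varphi$ satisfy $d(\bu^k,\cX)\le\delta_k\to0$, and let $\bx^k$ minimize $F$ over $\cC(\bu^k)$.
\begin{enumerate}
\item Every accumulation point of $\{\bx^k\}$ belongs to $\cS$.
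\item When $F$ is coercive, $\{\bx^k\}$ is bounded, so an accumulation point exists.
\end{enumerate}
\end{thm}

\begin{remark}
Every finite convex $F$ satisfies the hypothesis. In~\cite{tolf}, continuity of $F$ is assumed in the lemma from which the theorem is deduced, but is not repeated in the theorem. It cannot simply be omitted. In $\R^3$ take $\cA\bx=(x_1,x_2)$, $h=\|\cdot\|^2$ and $\varphi=0$. Let $F=\|\cdot\|^2$ on the cone $\{x_2,x_3\ge0,\ x_1^2\le x_2x_3\}$ and $F=+\infty$ elsewhere. Then $F$ is closed, convex and coercive, and $\cS=\{0\}$. For $\bu=(t,t^q,0)$ with $t>0$, the minimizer over $\cC(\bu)$ is $(t,t^q,t^{2-q})$. As $t\to0$, assertion~1) fails for $q=2$ and assertion~2) fails for $q=3$.
\end{remark}

\subsection{Stability Analysis}
For a rate we use a quantitative comparison of $\cC(\bu)$ and $\cX$ in both directions. It comes from the following classical bound~\cite{hoffman}, which is not needed for Theorem~\ref{t2}.

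\begin{lemma}[Hoffman]\label{l2}
Given $\ba_1,\dots,\ba_r\in\R^n$, there is $\kappa>0$ with the following property. If $\cP=\{\bw\mid\langle\ba_i,\bw\rangle\le b_i\ \forall i\}$ is nonempty, $\eta\ge0$, and $\langle\ba_i,\bx\rangle\le b_i+\eta$ for all $i$, then $d(\bx,\cP)\le\kappa\eta$.
\end{lemma}

\begin{thm}[Stability]\label{t3}
Let $\varphi$ be convex polyhedral. Let $\cN$ be an open or closed ball, possibly of infinite radius, centered at some $\bar\bx\in\cS$. Suppose, for some $L,c>0$, that $F$ is finite and $L$-Lipschitz on $\cN$ and that
\begin{equation}\label{growth}
F(\bw)\ge F(\bar\bx)+\tfrac c2\,d(\bw,\cS)^2\quad\text{for all }\bw\in\cN\cap\cX.
\end{equation}
There is $c_1>0$, depending only on $\cA$ and $\varphi$, such that
\[
d(\bx,\cS)\le c_1\delta+2(Lc_1/c)^{1/2}\,\delta^{1/2}
\]
whenever $\bu\in\dom\varphi$, $d(\bu,\cX)\le\delta$, and $\bx\in\cN$ minimizes $F$ over $\cC(\bu)$.
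\end{thm}

\begin{remark}
In~\cite{tolf}, $\cN$ is called a neighborhood of $\bar\bx$, and the proof treats it as a ball centered there. For arbitrary neighborhoods the estimate is false. In $\R^2$ take $\cA\bx=x_1$, $h(t)=t^2$, $\varphi=0$ and $F(\bx)=\max\{|x_1|,\max(x_2,0)^4\}$, so that $\cS=\{0\}\times(-\infty,0]$. Let $\cN$ be the union of $(0,1)^2$ and the open unit ball about $\bar\bx=(0,-1)$. Then $F$ is Lipschitz on $\cN$, and Eq.~\eqref{growth} holds because $\cN\cap\cX\subseteq\cS$. For $\bu=(\delta,0)$ with $0<\delta<1$, the minimizer $(\delta,\delta^{1/4})\in\cN$ is at distance at least $\delta^{1/4}$ from $\cS$.
\end{remark}

\section{Applications}
Two instances show what the translation does.

\textbf{Total Variation.}
In the imaging model of~\cite{tolf}, $\cA$ is the image gradient composed with an inverse wavelet transform, and $\varphi(\bx)=\gamma\|\cA\bx\|_1$ up to our additive normalization. Here $\cC(\bu)=\bu+\ker\cA$. Thus $\cX$ is affine, $\ri\cX=\cX$, and $\cC(\bv+\be)=\cX+\be$ for every $\be$. Lemma~\ref{l1} says that, for any polyhedral regularizer, each relative interior point can still be moved in this way by small errors.

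\textbf{Lasso.}
In $\R^2$ let $\Psi(\bx)=\frac12(x_1+x_2-2)^2+\|\bx\|_1$. Then $\cX$ is the segment from $(1,0)$ to $(0,1)$. If both coordinates of $\bz\in\cX$ are positive and $\be$ is small, then for every $\bv\in\cX$
\[
\|\bz+\be\|_1=1+e_1+e_2\le\|\bv+\be\|_1.
\]
At the endpoint $\bz=(1,0)$, Eq.~\eqref{key} fails for $\bv=(0,1)$ and $\be=(0,-\delta)$. This is why the relative interior is used.

\section{Conclusion and Future Work}
The convergence of TOLF follows by moving the lower-level error to a relative interior solution and comparing objective values. Polyhedrality supplies the competitor through a single fact: the finitely many pieces that are inactive at a point remain inactive nearby. It would be interesting to determine which nonpolyhedral regularizers satisfy Eq.~\eqref{key}.

\appendices

\section{Proof of Theorem~\ref{t1}}\label{app:t1}
\begin{proof}
If $\bx,\bv\in\cX$ and $\cA\bx\ne\cA\bv$, then strict convexity of $h$ and convexity of $\varphi$ give $\Psi(\frac{\bx+\bv}{2})<\min\Psi$, which is impossible. So $\cA$ is constant on $\cX$, and hence so is $\varphi=\Psi-h\circ\cA$. This gives $\cX\subseteq\cC(\bv)$. Conversely, $\bx\in\cC(\bv)$ implies $\Psi(\bx)\le\Psi(\bv)$, so $\bx\in\cX$.
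\end{proof}

\section{Proof of Lemma~\ref{l1}}\label{app:l1}
\begin{proof}
Call $i\in I\cup J$ active if $\ell_i(\bz)=0$. Given $\bv\in\cX$, the point $\bz$ is a convex combination, with positive weights, of $\bv$ and some point of $\cX$. Since $\ell_i\le0$ on $\cX$, every active $\ell_i$ vanishes at $\bv$ as well. Hence, for all $\be$,
\begin{equation}\label{same}
\ell_i(\bz+\be)=\ell_i(\bv+\be)\quad\text{for active }i.
\end{equation}
The inactive $\ell_i$ are negative at $\bz$, while $\max_{i\in I}\ell_i(\bz)=0$. So there is $\varepsilon>0$, independent of $\bv$, such that for $\|\be\|\le\varepsilon$ the inactive $\ell_i$ are negative at $\bz+\be$, and $\max_{i\in I}\ell_i(\bz+\be)$ is attained at an active index $i_0$.

If $\bv+\be\notin\dom\varphi$, there is nothing to prove. Otherwise Eq.~\eqref{same}, applied to the active $j\in J$, shows that $\bz+\be\in\dom\varphi$, and
\[
\varphi(\bz+\be)=\ell_{i_0}(\bz+\be)=\ell_{i_0}(\bv+\be)\le\varphi(\bv+\be).
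\]
Since $\cA\bz=\cA\bv$, it follows that $\bz+\be\in\cC(\bv+\be)$.
\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{app:t2}
\begin{proof}
Write $\bu^k=\bv^k+\be^k$ with $\bv^k\in\cX$ and $\|\be^k\|\le\delta_k$. Fix $\bz\in\ri\cX$. For large $k$, Lemma~\ref{l1} gives $\bz+\be^k\in\cC(\bu^k)$, so
\[
F(\bx^k)\le F(\bz+\be^k)\to F(\bz).
\]
Since $\ri\cX$ is dense in $\cX$ and $F$ is continuous,
\begin{equation}\label{limsup}
\limsup_{k\to\infty}F(\bx^k)\le\inf_{\cX}F<\infty.
\end{equation}
For coercive $F$ this bounds $\{\bx^k\}$, which proves~2).

For~1), let $\bx^*$ be an accumulation point. We have
\[
\cA\bx^k=\bar\by+\cA\be^k,\qquad \varphi(\bx^k)\le\varphi(\bu^k)\le K\delta_k.
\]
As $\varphi$ is lower semicontinuous, $\cA\bx^*=\bar\by$ and $\varphi(\bx^*)\le0$. Thus $\bx^*\in\cX$ by Eq.~\eqref{X}, and $F(\bx^*)\le\inf_{\cX}F$ by Eq.~\eqref{limsup}.
\end{proof}

\section{Proof of Lemma~\ref{l2}}
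As in Hoffman's argument~\cite{hoffman}, we pass to the nearest point and use compactness.
\begin{proof}
Suppose that $\kappa=k$ fails for every positive integer $k$, with data $b_i^k$, $\cP_k$, $\bx^k$ and $\eta_k$. Then $d(\bx^k,\cP_k)>k\eta_k\ge0$. Translate so that the point of $\cP_k$ nearest to $\bx^k$ is the origin, and rescale so that this distance is one. Neither operation changes the $\ba_i$. Now $\|\bx^k\|=d(\bx^k,\cP_k)=1$, and
\[
b_i^k\ge0,\qquad b_i^k\ge\langle\ba_i,\bx^k\rangle-1/k.
\]
Along a subsequence, $\bx^k\to\bx$ with $\|\bx\|=1$. For large $k$ in this subsequence we have $b_i^k\ge\frac12\langle\ba_i,\bx\rangle$ for all $i$. This follows from the first inequality if $\langle\ba_i,\bx\rangle\le0$, and from the second otherwise. Hence $\bx/2\in\cP_k$, so $1\le\|\bx^k-\bx/2\|\to\frac12$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t3}}
The final comparison below is a shortened form of the one in~\cite[Proposition~1]{tolf}.
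\begin{proof}
Choose $\bv\in\cX$ with $\|\bu-\bv\|\le\delta$. The set $\cC(\bu)$ contains $\bu$ and consists of the solutions $\bw$ of
\[
\cA\bw=\cA\bu,\quad \ell_i(\bw)\le\varphi(\bu)\ (i\in I),\quad \ell_j(\bw)\le0\ (j\in J).
\]
The same system with $\bv$ in place of $\bu$ defines $\cX$. The right-hand sides differ by at most $\max\{\|\cA\|,K\}\delta$. Write each equation as two inequalities and apply Lemma~\ref{l2}. With $c_1=\kappa\max\{\|\cA\|,K\}$, each point of either set is within $c_1\delta$ of the other set.

Let $\bw$ be the projection of $\bx$ onto $\cX$, and let $\by$ be the projection of $\bar\bx$ onto $\cC(\bu)$. Projection onto a closed convex set is nonexpansive, so $\|\bw-\bar\bx\|\le\|\bx-\bar\bx\|$. Also $\|\by-\bar\bx\|\le\|\bx-\bar\bx\|$, because $\bx\in\cC(\bu)$. Thus $\bw,\by\in\cN$. Using Eq.~\eqref{growth} and $F(\bx)\le F(\by)$, we obtain
\[
\begin{aligned}
\tfrac c2\,d(\bw,\cS)^2&\le F(\bw)-F(\bar\bx)\\
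&\le[F(\bw)-F(\bx)]+[F(\by)-F(\bar\bx)]\\
&\le 2Lc_1\delta.
\end{aligned}
\]
The claim follows from $d(\bx,\cS)\le c_1\delta+d(\bw,\cS)$.
\end{proof}

\end{document}
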